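# The Range of the Equivalent Wishart Ansatz in Total Variation: an $N^{2/3}$ Threshold for Deep Erf Networks with Orthogonal or Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalent Wishart Ansatz treats the empirical kernel of a nonlinear layer of width $N$, evaluated on $P$ examples, as a Wishart matrix. We determine how far it can be strengthened to a statement about the law of the kernel. Consider an Erf network of fixed depth $L\ge2$, with orthogonal inputs or Gaussian inputs of dimension at least of order $N$. Condition on the previous layer and normalize the last kernel to have unit diagonal. Its total variation distance from the normalized Wishart law tends to $0$ if $P\ll N^{2/3}$, and to $1$ if $P\gg N^{2/3}$. The second range contains the whole proportional regime. We then keep one linear gain per example and replace the rest of each activation vector by isotropic noise of the same length. This ensemble reproduces the joint law of all $L$ kernels within $O(\sqrt{P/N})$. Both results follow from one-layer theorems for smooth odd sigmoids and weakly correlated input kernels. They concern the prior and do not control its large deviations.

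## I. Introduction

A multi-layer perceptron with Gaussian weights sees its training set through a Markov chain of $P\times P$ matrices, the empirical kernels of its layers. The law of this chain determines the Bayesian prior. For a linear activation each step is a Wishart distribution, which underlies the exact solution of deep linear networks [2, 3]. For a nonlinear activation no comparable formula is available.

Baglioni et al. [1] proposed to calculate as though the Wishart law survived the nonlinearity. Their equivalent Wishart Ansatz (EWA) extends kernel renormalization [2, 4] to deep networks and agrees well with posterior sampling. They stress that their calculation needs only certain contractions of the kernel to behave as in the Wishart case, and they invite rigorous work on the kernel ensembles themselves.

We ask for which $P$ the Ansatz holds for all bounded observables at once, that is, in total variation. We study it at the last hidden layer, where it refers directly to the empirical kernel.

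### A. The law of a nonlinear kernel: previous results and open problems

A centered and rescaled Wishart matrix is close in total variation to a Gaussian matrix when $N\gg P^3$, and far from it when $N\ll P^3$ [5]. Bubeck and Ganguly [6] proved closeness for the off-diagonal part of Gram matrices with i.i.d. log-concave entries, when $N\gg P^3\log^2N$. This is the closest result we know. It implies a Wishart approximation for some activations on orthogonal inputs, up to $P\approx N^{1/3}$. It does not reach deeper layers, where the examples are correlated. Moreover, no argument through a Gaussian limit can pass the exponent $1/3$.

A second line of work replaces the activation by a linear term plus independent noise. This Gaussian equivalence is known in the proportional regime for selected observables: limiting spectra [7], errors of random-feature models [8], and the free entropy per sample of matched deep networks [9]. These results do not compare the laws of the kernels.

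Other recent work treats shaped activations at large depth [10] and predicts that hidden units condense in the posterior at large load [11]. The present question concerns a fixed activation and the prior.

### B. Summary of the main results

Throughout, the activation is a smooth odd sigmoid.

(*i*) For weakly correlated input kernels, we identify a quantity $\Gamma_1$ that governs the Wishart approximation of the next normalized kernel (Theorem 1). The negative half requires one cumulant of the activation to be nonzero. We prove this for Erf at every variance.

(*ii*) In a deep network with orthogonal or high-dimensional Gaussian inputs, $\Gamma_1^2$ is of order $P^3/N^2$. This gives the threshold $N^{2/3}$ (Theorem 3a,b).

(*iii*) For the same inputs, a version of Gaussian equivalence with example-dependent gains holds in total variation for the whole chain, with error $O(\sqrt{P/N})$ (Theorems 2 and 3c). For orthogonal inputs it fails at large $P/N$, so the exponent $1$ cannot be improved (Theorem 3d).

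## II. Setting and notation

We use the bias-free network of Ref. [1], with $L$ hidden layers of width $N$ and prior precision $\lambda$. The load is $\alpha=P/N$. The kernel $K^{(0)}$ is the Gram matrix of the inputs divided by $\lambda N_0$, where $N_0$ is the input dimension. Given $K^{(\ell-1)}=K$, the pre-activation matrix $H\in\mathbb R^{P\times N}$ has independent $\mathcal N(0,K)$ columns, and $K^{(\ell)}$ equals
$$K^+=\frac{\sigma(H)\sigma(H)^\top}{\lambda N}.$$
The outputs are $\mathcal N(0,K^{(L)})$. We write $\Theta(K)=\mathbb E K^+$.

We assume that $\sigma$ is odd and smooth, that $\sigma'>0$, and that $\sigma$ and each of its derivatives are bounded. Erf and tanh qualify.

**Distance from the Ansatz.** At the last layer, the EWA replaces $K^+$ by $W\sim\mathcal W_P(\Theta(K)/N,N)$. The diagonal variances generally disagree already for $P=1$. We therefore set $\operatorname{corr}(K)_{\mu\nu}=K_{\mu\nu}/\sqrt{K_{\mu\mu}K_{\nu\nu}}$ and define
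$$d_W(K)=\mathrm{TV}\big(\operatorname{corr}K^+,\operatorname{corr}W\big).$$
A lower bound on $d_W$ survives any random positive rescaling of the examples, including a scalar renormalization of the kernel.

**The scrambled layer.** Split each row as $\sigma(H^\mu)=u_\mu H^\mu+R^\mu$, with $R^\mu\perp H^\mu$. Replace $R^\mu$ by a uniformly random vector of the same length orthogonal to $H^\mu$, independently for each $\mu$. Call the resulting kernel $\tilde K^+$.

The new directions can be generated from an independent Gaussian matrix $Z$. Thus $\tilde K^+$ is an explicit function of the $2P\times2P$ Wishart matrix formed from $(H,Z)$ and the scalars $u_\mu,|R^\mu|$. The *scrambled network* uses this step in every layer.

**Input kernels.** Write $\operatorname{corr}K=I+\varepsilon$ and fix $0<q_-<q_+$. We call $K$ *regular* if $K_{\mu\mu}\in[q_-,q_+]$ for all $\mu$ and $\|\varepsilon\|_{\rm op}\le1/2$. Define
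$$\Gamma_1^2=\sum_\mu\Big(\sum_\nu\varepsilon_{\mu\nu}^2\Big)^2,\qquad \Gamma_2^2=N\sum_{\mu,\nu}\varepsilon_{\mu\nu}^6 .$$

**A cumulant of the activation.** Let $t\sim\mathcal N(0,1)$, and let $\phi(t)$ be $\sigma(\sqrt q\,t)$ scaled to unit variance. Put $p=t/\mathbb E[t\phi]$ and
$$A(q)=\operatorname{cum}\big(\phi,\ \phi,\ p-\tfrac12\phi,\ p-\tfrac12\phi\big).$$

For vectors, matrices and tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $O(\cdot)$ refers to this norm. We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Constants $C,c$ depend only on $\sigma$ and $q_\pm$ unless stated otherwise.

## III. The range of the Ansatz

**Theorem 1.** Let $K$ be regular.

(a) $d_W(K)\le C(\sqrt\alpha+\Gamma_1+\Gamma_2)$.

(b) Consider a sequence with $P\le N$, $\|\varepsilon\|_{\rm op}\to0$, $\Gamma_2\le1$ and $\max_\mu|K_{\mu\mu}-q|\to0$, where $A(q)\ne0$. If $\Gamma_1\to\infty$, then $d_W(K)\to1$.

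(c) For $\sigma=\operatorname{erf}$, $A(q)<0$ for every $q>0$.

**Theorem 2.** For regular $K$, $\ \mathrm{TV}(K^+,\tilde K^+)\le C(\sqrt\alpha+\Gamma_2)$.

**Theorem 3.** Fix $L$, $\lambda$ and $c_0>0$. Let the inputs be either orthogonal with squared norm $N_0$, or independent $\mathcal N(0,I_{N_0})$ with $N_0\ge c_0N$. Put $q_0=1/\lambda$ and $q_\ell=\lambda^{-1}\mathbb E\,\sigma(\sqrt{q_{\ell-1}}\,t)^2$. Limits are taken as $N\to\infty$.

(a) If $P/N^{2/3}\to0$, then $d_W(K^{(L-1)})\to0$ in probability.

(b) If $P/N^{2/3}\to\infty$, $L\ge2$ and $A(q_{L-1})\ne0$, then $d_W(K^{(L-1)})\to1$ in probability.

(c) Let $d_L$ be the total variation distance, given the inputs, between the laws of $(K^{(1)},\dots,K^{(L)})$ in the true and scrambled networks. Then $\mathbb E\,d_L\le C\sqrt{P/N}$, with $C=C(\sigma,L,\lambda,c_0)$.

(d) For orthogonal inputs there is an $\alpha_1<\infty$ such that $d_L\to1$ whenever $P\ge\alpha_1N$.

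The upper bounds are trivial unless $\Gamma_2\le1$ and $\alpha\le\alpha_0$, where $\alpha_0$ is a small constant. We assume both conditions when proving them.

## IV. Preamble: the law of one neuron

Let $h\sim\mathcal N(0,I+\varepsilon)$ be a standardized column of $H$, and let $\phi_\mu$ be the function $\phi$ at $q=K_{\mu\mu}$. Write
$$\phi_\mu(t)=c_\mu t+\sqrt{1-c_\mu^2}\;r_\mu(t),\qquad c_\mu=\mathbb E[t\phi_\mu].$$
The $c_\mu$ stay away from $0$ and $1$. The residual $r_\mu$ is odd and has unit variance, and $\mathbb E r_\mu=\mathbb E r_\mu'=\mathbb E r_\mu''=0$.

We use two random vectors $\psi\in\mathbb R^d$:

- the *plain* column $(\phi_\mu(h^\mu))_\mu$, with $d=P$;
- the *doubled* column $(h^\mu,r_\mu(h^\mu))_\mu$, with $d=2P$ and coordinates labelled $\mu1,\mu2$.

In both cases $\Sigma$ denotes the covariance and $\kappa$ the fourth cumulant tensor. By Mehler's formula, the two covariances are $I+F$ and $(I+\varepsilon)\oplus(I+F')$, where
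$$|F_{\mu\nu}|\le|\varepsilon_{\mu\nu}|,\qquad |F_{\mu\nu}-c_\mu c_\nu\varepsilon_{\mu\nu}|\le|F'_{\mu\nu}|\le|\varepsilon_{\mu\nu}|^3. \tag{1}$$
The same formula writes $F$ and $F'$ as entrywise products of $\varepsilon$ with correlation matrices. By Schur's inequality, their operator norms are at most $\|\varepsilon\|_{\rm op}$. We denote the columns of $F$ by $F_\mu$.

For $s\in[0,1]$, consider the interpolating column
$$x=\sqrt s\,\psi+\sqrt{1-s}\,z,\qquad z\sim\mathcal N(0,\Sigma)\ \text{independent of }h. \tag{2}$$
Its law is symmetric, with covariance $\Sigma$ and fourth cumulant $s^2\kappa$. It is a Lipschitz function of the Gaussian vector $\omega=(h,z)$, whose covariance $\Omega$ has spectrum in $[1/2,3/2]$. Hence $x$ is sub-Gaussian and satisfies the Poincaré inequality $\operatorname{Var}u(x)\le C\|\nabla u\|^2$.

Given $u$ and $m$, choose a polynomial $\pi$ of degree at most $m$ with $\mathbb E\nabla^j(u-\pi)=0$ for all $j\le m$. Iterating the Poincaré inequality gives
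$$\|\nabla^j(u-\pi)\|\le C_m\|\nabla^{m+1}u\|,\qquad j\le m. \tag{3}$$

We also use the Gaussian divergence $\delta(v)=\langle\Omega^{-1}\omega,v\rangle-\operatorname{div}v$. It satisfies [12]
$$\mathbb E[v\cdot\nabla u]=\mathbb E[u\,\delta(v)],\qquad \mathbb E\,\delta(v)^2=\mathbb E\langle v,\Omega^{-1}v\rangle+\mathbb E\operatorname{tr}[(\nabla v)^2]. \tag{4}$$

The next lemma combines the usual Stein kernel [12] with Fathi's use of the Poincaré inequality to reach higher orders [13].

**Lemma 4.** There is a matrix $\tau(\omega)$ with $\|\tau\|_{\rm op}\le C$ such that, for smooth $V:\mathbb R^d\to\mathbb R^d$ with derivatives of polynomial growth,
$$\|x\cdot V-\langle\tau,\nabla V\rangle\|\le C(\|V\|+\|\nabla V\|). \tag{5}$$
Moreover, $\mathcal S(V)=\mathbb E[x\cdot V-\langle\Sigma,\nabla V\rangle]$ obeys
$$|\mathcal S(V)|\le C\sqrt P\,\min\big(\|\nabla^2V\|,\|\nabla^3V\|\big), \tag{6}$$
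$$\mathcal S(V)=\tfrac{s^2}6\langle\kappa,\mathbb E\nabla^3V\rangle+O\big(\sqrt P\,\|\nabla^4V\|\big). \tag{7}$$
Finally, $|\kappa|\le C\sqrt P$.

*Proof.* Whiten $\omega$ and let $T_t$ be the Ornstein–Uhlenbeck semigroup. Then $x^a=\delta(v^a)$ with $v^a=\int_0^\infty e^{-t}T_t\nabla_\omega x^a\,dt$. Put $\tau_{ab}=v^a\cdot\nabla_\omega x^b$. This matrix is bounded because $x$ is Lipschitz, and
$$x\cdot V-\langle\tau,\nabla V\rangle=\delta\Big(\sum_aV_av^a\Big).$$
For fixed $w$, the Hessian of $w\cdot x$ is diagonal before whitening, so its Euclidean norm is at most $C|w|$. Now (4) gives (5).

A divergence has mean zero, so $|\mathcal S(V)|=|\mathbb E\langle\tau-\Sigma,\nabla V\rangle|\le C\sqrt P\|\nabla V\|$. The functional $\mathcal S$ vanishes on polynomials of degree at most two, and equals $\frac{s^2}6\langle\kappa,\nabla^3V\rangle$ on cubics. Subtracting the polynomial in (3) proves (6) and (7). For the last claim, take $s=1$ and $\nabla^3V=\kappa$ in (6). ∎

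The fourth cumulant is, up to a small error, a sum of one term per example. Put $\eta=\alpha+\Gamma_2$. Since $\varepsilon_{\mu\nu}^4\le N^{-2}+N\varepsilon_{\mu\nu}^6$,
$$\sum_{\mu,\nu}\varepsilon_{\mu\nu}^4\le\eta^2,\qquad |F'|\le\Gamma_2/\sqrt N. \tag{8}$$

**Lemma 5** (Appendix B). Let $\alpha,\Gamma_2\le1$. Let $\kappa^\mu$ be the fourth cumulant of the pair $(h^\mu,r_\mu(h^\mu))$, and let $U_\mu$ be the matrix with columns $\Sigma e_{\mu1}$ and $e_{\mu2}$. For the doubled column,
$$\kappa=\sum_\mu U_\mu^{\otimes4}\kappa^\mu+O(\eta). \tag{9}$$
For the plain column, with $p_\mu=h^\mu/c_\mu$,
$$\kappa=\sum_\mu\operatorname{cum}_4\big(\phi_\mu e_\mu+p_\mu F_\mu\big)+O(\eta). \tag{10}$$

## V. Interpolating between a nonlinear layer and a Wishart matrix

Let $X$ have $N$ independent columns distributed as in (2), and set $G=XX^\top$. At $s=0$, $G$ is Wishart. At $s=1$, it comes from the nonlinear layer.

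Let $D$ be the gradient on symmetric matrices. A smooth function is *tame* if its derivatives up to order $20$ are bounded by a fixed power of $N$. Fix a tame $g$ with $|g|\le1$. Call the first two columns $x,y$, and put $\Phi(x,y)=\mathbb E[g(G)\mid x,y]$.

The main estimate says that every two derivatives in these columns gain a factor $N^{-1/2}$, even when $P$ is proportional to $N$.

**Lemma 6** (Appendix A). For $\alpha\le\alpha_0$, the following hold uniformly in $s$.

(a) $\|\nabla^k\Phi\|\le CN^{-\lceil k/2\rceil/2}$ for $k\le8$.

(b) After removing mass $Ce^{-cN}$, the law of $G$ has distributional first partial derivatives of total variation at most $C$.

Define the tensor
$$\mathcal E=\mathbb E\,\nabla_x^2\nabla_y^2\Phi,\qquad |\mathcal E|\le C/N. \tag{11}$$
It is symmetric within each pair of indices and under exchange of the two pairs.

Let $\mathcal D_{ab}=\sum_ix_i^b\,\partial/\partial x_i^a$, the generator of adding row $b$ to row $a$. A primed sum runs over pairs $(a,b)$ belonging to the same example. For a symmetric matrix $B$, put
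$$\hat B=\mathbb E\big[\langle B,yy^\top-\Sigma\rangle\,yy^\top\big]=2\Sigma B\Sigma+s^2\kappa[B],$$
where $\kappa[B]$ contracts two indices of $\kappa$ with $B$. The Poincaré inequality gives $|\hat B|\le C|B|$.

**Proposition 7.** For $\alpha\le\alpha_0$ and symmetric matrices with $|B_{ab}|\le C$,
$$\frac d{ds}\mathbb E g=\frac{sN}4\langle\mathcal E,\kappa\rangle+O(\sqrt\alpha), \tag{12}$$
$${\sum}'\,\mathbb E\langle B_{ab},\nabla_y^2\mathcal D_{ab}g\rangle=N{\sum}'\langle\mathcal E,e_a\otimes\Sigma e_b\otimes B_{ab}\rangle+O(\sqrt\alpha), \tag{13}$$
$${\sum}'\,\mathbb E\big[\langle B_{ab},\tfrac GN-\Sigma\rangle\,\mathcal D_{ab}g\big]=\frac N2{\sum}'\langle\mathcal E,e_a\otimes\Sigma e_b\otimes\hat B_{ab}\rangle+O(\sqrt\alpha). \tag{14}$$

*Proof of (12).* The $N$ columns contribute equally. Let $\tilde\Phi(\psi)=\mathbb E_{z,y}\Phi(\sqrt s\,\psi+\sqrt{1-s}\,z,\,y)$. Integration by parts in $z$ shows that one column contributes $\mathcal S(\nabla\tilde\Phi)/2s$, with $\mathcal S$ taken for the law of $\psi$. Each derivative of $\tilde\Phi$ carries a factor $\sqrt s$. By (7) and Lemma 6,
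$$\frac d{ds}\mathbb E g=\frac{sN}{12}\langle\kappa,\mathbb E\nabla_x^4\Phi\rangle+O\big(N\sqrt P\,N^{-3/2}\big).$$

Rotating the two columns into each other preserves $G$. Thus $\mathcal L\Phi=0$ for $\mathcal L=y\cdot\nabla_x-x\cdot\nabla_y$. Apply $\langle\kappa,\nabla_x^3\nabla_y\rangle$ to this identity. With $\Psi=\langle\kappa,\nabla_x^3\nabla_y\Phi\rangle$, we get
$$\langle\kappa,\nabla_x^4\Phi\rangle-3\langle\kappa,\nabla_x^2\nabla_y^2\Phi\rangle=-\mathcal L\Psi .$$
Apply (6) to the two terms of $\mathbb E\mathcal L\Psi$. Their leading parts cancel, so
$$|\mathbb E\mathcal L\Psi|\le C\sqrt P\,|\kappa|\,\|\nabla^8\Phi\|\le CP/N^2 .$$
This proves (12).

*Proof of (13).* By exchangeability,
$$\mathbb E[\mathcal D_{ab}g\mid y]=(N-1)\Psi_{ab}(y)+y^b\,\mathbb E_x\partial_{y^a}\Phi,\qquad \Psi_{ab}=\mathbb E_x[x^b\partial_{x^a}\Phi]. \tag{15}$$
By Cauchy–Schwarz, the last term contributes at most $C\sqrt P(\|\nabla^2\Phi\|+\|\nabla^3\Phi\|)\le C\sqrt\alpha$.

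For the first term, use (6) with $V_b=\sum_a\partial_{x^a}\langle B_{ab},\nabla_y^2\Phi\rangle$, where $a$ ranges over the example of $b$. Since $\|\nabla^2V\|\le C\|\nabla^5\Phi\|$,
$${\sum}'\langle B_{ab},\mathbb E\nabla^2\Psi_{ab}\rangle={\sum}'\langle\mathcal E,e_a\otimes\Sigma e_b\otimes B_{ab}\rangle+O\big(\sqrt P\,N^{-3/2}\big). \tag{16}$$
The right side is $O(\sqrt P/N)$, so $N-1$ may be replaced by $N$.

*Proof of (14).* The left side equals $\sum'\mathbb E[Q_{ab}(y)\mathcal D_{ab}g]$, where $Q_{ab}=\langle B_{ab},yy^\top-\Sigma\rangle$. Insert (15). Its last term contributes at most $C\sqrt P\|\nabla\Phi\|\le C\sqrt\alpha$.

The function $Q_{ab}$ is centered and even. Using (3) with $m=2$,
$$\mathbb E[Q_{ab}\Psi_{ab}]=\tfrac12\langle\hat B_{ab},\mathbb E\nabla^2\Psi_{ab}\rangle+O(\|\nabla^3\Psi_{ab}\|).$$
Since $x^b$ is centered, the Poincaré inequality gives $\|\nabla^3\Psi_{ab}\|\le C\|\nabla_x\partial_{x^a}\nabla_y^3\Phi\|$. These errors sum to $O(\sqrt P\,N^{-3/2})$. Now apply (16) to $\hat B_{ab}$. ∎

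## VI. The Wishart threshold for one layer

### A. Below the threshold: proof of Theorem 1(a)

Use the plain column. Take the indicator of a set of off-diagonal arrays and smooth it with Gaussian noise of standard deviation $N^{-5}$ per entry. By Lemma 6(b), this changes its expectation at $\operatorname{corr}G$ by $O(N^{-2})$. Multiply by smooth cutoffs to $G_{\mu\mu}/N\in[1/2,2]$ and $|G_{\mu\nu}|\le4N$.

We obtain a tame $g$ for which every $\mathcal D_{\mu\mu}g$ vanishes on an open set of probability at least $1-Ce^{-cN}$. The left side of (13) is therefore exponentially small.

Expand (10) in powers of $F_\mu$. The fourth power is absent because $p_\mu$ is Gaussian. Every other term has $e_\mu$ in some slot, so terms of the same type are orthogonal for different $\mu$. Hence the terms with at least two factors $F_\mu$ have total norm $O(\Gamma_1)$.

By the symmetries of $\mathcal E$, the remaining terms for example $\mu$ can be written as
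$$k_0\,e_\mu^{\otimes4}+4k_1\,e_\mu^{\otimes3}\otimes F_\mu ,$$
with bounded $k_0,k_1$. Recall that $\Sigma e_\mu=e_\mu+F_\mu$. Up to the same symmetries and a term quadratic in $F_\mu$, this expression equals $e_\mu\otimes\Sigma e_\mu\otimes B_\mu$, where
$$B_\mu=k_0\,e_\mu e_\mu^\top+(4k_1-k_0)\operatorname{sym}(e_\mu F_\mu^\top).$$
Equations (11) and (13) now give $N|\langle\mathcal E,\kappa\rangle|\le C(\sqrt\alpha+\Gamma_1+\Gamma_2)$. Integrating (12) over $s$ finishes the proof. ∎

### B. Above the threshold: proof of Theorem 1(b)

Let the columns of $X$ be either plain or $\mathcal N(0,\Sigma)$. The test measures how much each row of the correlation matrix fluctuates along its predicted direction:
$$S=\sum_\mu\xi_\mu^2,\qquad \xi_\mu=\sqrt N\sum_{\nu\ne\mu}F_{\mu\nu}\big(\operatorname{corr}(G)_{\mu\nu}-F_{\mu\nu}\big).$$
We show that $S$ fluctuates by $O(\Gamma_1)$ under either law, around two values that differ by order $\Gamma_1^2$. By (1), $\sum_\mu|F_\mu|^4\asymp\Gamma_1^2$ and $\max_\mu|F_\mu|\to0$.

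**Linearization.** Put $\Delta=G/N-\Sigma$. With probability tending to one, all $|\Delta_{\mu\mu}|\le1/2$. On this event,
$$\operatorname{corr}(G)_{\mu\nu}-F_{\mu\nu}=\Delta_{\mu\nu}-\tfrac12(F_{\mu\nu}+\Delta_{\mu\nu})(\Delta_{\mu\mu}+\Delta_{\nu\nu})+O\big((|F_{\mu\nu}|+|\Delta_{\mu\nu}|)(\Delta_{\mu\mu}^2+\Delta_{\nu\nu}^2)\big).$$
The linear part of $\xi_\mu$ is $\bar\xi_\mu=\sqrt N\langle B_\mu,\Delta\rangle$, where now
$$B_\mu=\mathcal M(e_\mu F_\mu^\top),\qquad \mathcal M(B)=\operatorname{sym}B-\operatorname{diag}\big((\operatorname{sym}B)\Sigma\big).$$
The map $\mathcal M$ has bounded norm. By the Gaussian Poincaré inequality in $L^4$, the $L^4$ norm of $\sqrt N\langle B,\Delta\rangle$ is at most $C|B|$.

We claim that $\xi_\mu-\bar\xi_\mu$ has $L^2$ norm at most $C|F_\mu|/\sqrt N$ on the event above. Hölder's inequality and $P\le N$ handle every term except
$$\sqrt N\sum_\nu F_{\mu\nu}\Delta_{\mu\nu}\Delta_{\nu\nu}=N^{-3/2}\sum_{i,j}\langle Y_i,Z_j\rangle ,$$
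where $Y_i^\nu=F_{\mu\nu}(x_i^\mu x_i^\nu-F_{\mu\nu})$ and $Z_j^\nu=(x_j^\nu)^2-1$.

The Poincaré inequality gives $\|\operatorname{Cov}Z_j\|_{\rm op}\le C$, so the sum over $i\ne j$ has $L^2$ norm at most $CN|F_\mu|$. A term with $i=j$ has $L^2$ norm at most $C\sqrt P|F_\mu|$. Its mean is $\mathbb E[x^\mu\sum_\nu F_{\mu\nu}x^\nu Z^\nu]$, which is $O(|F_\mu|)$ by the Poincaré inequality. This proves the claim.

Consequently $S$ differs from $\bar S=\sum_\mu\bar\xi_\mu^2$ by $O(N^{-1/2}\sum_\mu|F_\mu|^2)=O(\Gamma_1)$ in probability.

**Variance.** The Poincaré inequality in all columns gives
$$\operatorname{Var}\bar S\le C\,\mathbb E\Big[\frac{\|X\|_{\rm op}^2}N\Big|\sum_\mu\bar\xi_\mu B_\mu\Big|^2\Big]\le C\sum_\mu|F_\mu|^2\,\mathbb E\Big[\frac{\|X\|_{\rm op}^2}N\,\bar\xi_\mu^2\Big]\le C\Gamma_1^2 .$$

**Mean.** The two expectations of $\bar S$ differ by $\langle\kappa,\sum_\mu B_\mu\otimes B_\mu\rangle$. The second tensor has norm $O(\Gamma_1)$, so the remainder in (10) contributes $O(\Gamma_1)$.

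By construction, $B_\mu\Sigma$ has zero diagonal. Therefore
$$(\phi_\nu e_\nu+p_\nu F_\nu)^\top B_\mu(\phi_\nu e_\nu+p_\nu F_\nu)=m_{\mu\nu}\,\phi_\nu\big(p_\nu-\tfrac12\phi_\nu\big)+(F_\nu^\top B_\mu F_\nu)\,p_\nu^2,$$
where $m_{\mu\nu}=\delta_{\mu\nu}|F_\mu|^2+F_{\mu\nu}^2$. Since $p_\nu$ is Gaussian, the pair $(\mu,\nu)$ contributes
$$A(K_{\nu\nu})\,m_{\mu\nu}^2+O\big(m_{\mu\nu}|F_\mu||F_\nu|^2\big).$$
Sum over $\mu,\nu$, using (8) and $\sum_\mu m_{\mu\nu}=2|F_\nu|^2$. The means differ by $(A(q)+o(1))\sum_\mu|F_\mu|^4$. Chebyshev's inequality finishes the proof. ∎

Part (c) is proved in Appendix C.

## VII. Beyond the threshold: proof of Theorem 2

Use the doubled column. We show that changing $s$ has the same effect, up to a small error, as a deterministic flow acting on each example separately.

**Choice of the flow.** Since $h^\mu$ is Gaussian, every nonzero entry of $\kappa^\mu$ has an index equal to $2$. The symmetries of $\mathcal E$ move this index to the first slot. By (8), (9) and (11), there are bounded symmetric $2\times2$ matrices $Y_{\mu j}$ with
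$$\langle\mathcal E,\kappa\rangle=\sum_\mu\sum_{j=1,2}\big\langle\mathcal E,\ e_{\mu2}\otimes\Sigma e_{\mu j}\otimes U_\mu Y_{\mu j}U_\mu^\top\big\rangle+O(\eta/N). \tag{17}$$

On symmetric $2\times2$ matrices, the map $\mathcal C_\mu B=2B+s^2\kappa^\mu[B]$ is the covariance operator of $x^\mu(x^\mu)^\top$. It is a convex combination of its values at $s=0$ and $s=1$. Both are uniformly positive definite, because $t^2$, $t\phi$ and $\phi^2$ are linearly independent. Set
$$B_{\mu j}=\tfrac s2\,\mathcal C_\mu^{-1}Y_{\mu j},$$
and embed this matrix in the diagonal block of example $\mu$.

Compute $\hat B_{\mu j}$ from (9). A term $\nu\ne\mu$ carries the factor $\varepsilon_{\mu\nu}^2$, and these terms together have norm at most $C(\sum_\nu\varepsilon_{\mu\nu}^4)^{1/2}$. Different $\mu$ use disjoint entries of the remainder in (9). With (8), this gives
$$\sum_{\mu,j}\big|\hat B_{\mu j}-\tfrac s2U_\mu Y_{\mu j}U_\mu^\top\big|^2\le C\eta^2 .$$
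The resulting error tensors in (14) are orthogonal for different $\mu$, because of their first slot. Combining (12), (14) and (17), we obtain for every tame $g$ with $|g|\le1$
$$\frac d{ds}\mathbb Eg=\mathbb E\,\mathcal V_sg+O(\sqrt\alpha+\Gamma_2),\qquad \mathcal V_s=\sum_{\mu,j}\big\langle B_{\mu j},\tfrac1NG_{[\mu]}-I_2\big\rangle\,\mathcal D_{\mu2,\mu j}. \tag{18}$$
Here $G_{[\mu]}$ is the $2\times2$ diagonal block of example $\mu$. Multiply each coefficient by a smooth compactly supported function of $G_{[\mu]}/N$ that equals $1$ near $I_2$. This changes (18) by an exponentially small amount.

**Transport.** Let $\mathcal T_s$ be the flow of $\mathcal V$ from time $s$ to time $1$. It fixes each pre-activation row. It replaces each residual row by a combination of the two rows of the same example. Thus $\mathcal T_sG=MGM^\top$, where $M$ is block diagonal and its block $\mu$ depends only on $G_{[\mu]}/N$. These blocks, their inverses and their derivatives are bounded.

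If $g$ is tame and supported in $|G|\le N^3$, then $g_s=g\circ\mathcal T_s$ is tame and satisfies $\partial_sg_s=-\mathcal V_sg_s$. Let $\rho_s$ be the law of $G$. By (18),
$$|\rho_1(g)-\rho_0(g\circ\mathcal T_0)|\le C(\sqrt\alpha+\Gamma_2). \tag{19}$$

This extends to indicators by truncating to $|G|\le N^3$ and smoothing at scale $N^{-m}$, for a large fixed $m$. For $\rho_1$, the smoothing error is controlled by Lemma 6(b). For the image of $\rho_0$, the Wishart density and the Jacobian of $\mathcal T_0$ have polynomially bounded logarithmic gradients near a set of probability $1-Ce^{-cN}$. So (19) is a total variation bound.

**Identification.** By (8) and Pinsker's inequality, setting $F'=0$ in $\rho_0$ costs at most $C\sqrt N|F'|\le C\Gamma_2$. The residual rows are then independent standard Gaussian vectors, independent of $H$. Let $\rho_*$ be the law of their joint Gram matrix with the pre-activation rows, after applying $\mathcal T_0$.

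Two configurations with the same Gram matrix differ by a global rotation of $\mathbb R^N$. Scrambling therefore defines a Markov kernel $\mathsf S$ on Gram matrices.

A rotation of one residual row about its pre-activation row preserves $G_{[\mu]}$, and hence commutes with the flow. It also preserves the Gaussian law. Thus $\mathsf S\rho_*=\rho_*$, and
$$\mathrm{TV}(\rho_1,\mathsf S\rho_1)\le2\,\mathrm{TV}(\rho_1,\rho_*)\le C(\sqrt\alpha+\Gamma_2).$$
The kernels $K^+$ and $\tilde K^+$ are the same linear function of $G$ under these two laws. ∎

## VIII. Deep networks: proof of Theorem 3

Choose $q_\pm$ with all $q_\ell\in(q_-,q_+)$. Given a regular kernel, the sample covariance $\hat\Sigma$ of the plain columns satisfies
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le C(\sqrt\alpha+u)$$
with probability at least $1-2e^{-Nu^2}$, for $\alpha,u\le1$ [14]. Also $\mathbb E(\hat\Sigma_{\mu\nu}-\Sigma_{\mu\nu})^6\le CN^{-3}$. The matrix $\lambda K^{(0)}$ obeys the same bounds with $\Sigma=I$.

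For small $\alpha$, induction over layers using (1) and $\|F\|_{\rm op}\le\|\varepsilon\|_{\rm op}$ gives the following.

- All kernels are regular outside an event of probability $Ce^{-cN}$.
- On the regular event, $\Gamma_2^2$ has expectation at most $C\alpha^2$ in every layer.
- In probability, $\|\varepsilon\|_{\rm op}=O(\sqrt\alpha)$ in every layer.

Bernstein's inequality also gives $\max_\mu|K^{(\ell)}_{\mu\mu}-q_\ell|\to0$ in probability.

*(a)* We have $\Gamma_1^2\le P\|\varepsilon\|_{\rm op}^4=O(P^3/N^2)$. Apply Theorem 1(a).

*(b)* Discarding examples cannot increase $d_W$, so assume $P\le N^{3/4}$. Condition on a regular $K^{(L-2)}$, and let $Y=\sum_{\mu\ne\nu}\hat\Sigma_{\mu\nu}^2$ in layer $L-1$. Then
$$\mathbb EY\ge\frac1N\sum_{\mu\ne\nu}\operatorname{Var}(\phi_\mu\phi_\nu)\ge\frac{cP^2}N .$$
The Poincaré inequality gives
$$\operatorname{Var}Y\le CN^{-2}\,\mathbb E\big[Y\|X\|_{\rm op}^2\big]\le C\,\mathbb EY/N+Ce^{-cN}.$$
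Hence $Y/\mathbb EY\to1$ in probability. With probability tending to one, $\Gamma_1^2\ge|\varepsilon|^4/P\ge cP^3/N^2$. Apply Theorem 1(b).

*(c)* Couple the two networks one layer at a time, using Theorem 2 while their kernels agree. Each layer fails with probability at most $C\sqrt\alpha$.

*(d)* This is the projection-pursuit test familiar from independent component analysis. We may take $P=\lceil\alpha_1N\rceil$. Choose a $1$-Lipschitz $\chi$ with $\gamma=\mathbb E\chi(\phi(t))-\mathbb E\chi(t)>0$, where $q=q_0$. For the normalized first-layer activations $X$, the statistic
$$T=\sup_{|v|=1}\frac1P\sum_\mu\chi\big((Xv)_\mu\big)$$
depends only on $K^{(1)}$. In the true network, $v=e_1$ gives $T\ge\mathbb E\chi(t)+\gamma-o(1)$.

In the scrambled network the gains converge uniformly to constants, so $X$ is within $o(\sqrt P)$ in operator norm of a standard Gaussian matrix. Symmetrization, the contraction principle and Gaussian concentration [14] give $T\le\mathbb E\chi(t)+2/\sqrt{\alpha_1}+o(1)$ in probability. Take $\alpha_1=5/\gamma^2$. ∎

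## IX. Discussion and conclusions

### A. Origin of the exponent

The test in Section VI B has a simple reading. Each example has its own realized correlation between pre-activation and activation, and this gain multiplies its whole row of the kernel. The gain alters the variance of $\xi_\mu$ by a relative amount of order $|F_\mu|^2\approx P/N$. Averaging over $P$ examples resolves relative changes of order $P^{-1/2}$. The two scales meet at $P=N^{2/3}$.

### B. Consequences for Bayesian inference

For the square loss at inverse temperature $\beta$, the partition function $Z$ is proportional to the density of the outputs plus noise of variance $1/\beta$. Suppose the labels are drawn from this density, and let $\tilde Z$ be the partition function of the scrambled network. Theorem 3(c) then gives
$$\mathbb E\,|\tilde Z/Z-1|\le C\sqrt\alpha .$$
At small load this controls the partition function itself, whereas Ref. [9] controls its logarithm per sample at any fixed load.

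For other labels the posterior may live on exponentially rare kernels, which total variation does not resolve. Our results therefore neither prove nor refute the learning curves of Ref. [1].

### C. Outlook

We have not treated ReLU, strongly correlated data, or growing depth. We also do not know whether the rate $\sqrt\alpha$ in Theorem 3(c) is optimal.

## Appendix A: Proof of Lemma 6

We lift derivatives in $G$ to vector fields on the underlying Gaussian space. This is the integration by parts of Malliavin calculus [12]. It is closely related to the variational formula for Fisher information of Ball, Barthe and Naor [15], which is used in Ref. [6]. We omit errors of size $N^{O(1)}e^{-cN}$, which do not affect the bounds.

### 1. Nondegeneracy

Let $k\in\{1,2\}$ be the number of coordinates per example, and let $J^\mu=\partial x^\mu/\partial\omega^\mu$. We claim that
$$\mathbb E\,|(J^\mu)^\top\Lambda x|^2\ge c|\Lambda|^2\qquad\text{for all }\Lambda\in\mathbb R^{k\times d}. \tag{A1}$$

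First let $\Lambda$ be supported on its block $\Lambda_\mu$. For $s<1$, positivity follows from the derivative in $z$. For $s=1$, it follows from the linear independence of $t,\phi,t\phi',\phi\phi'$. To check this independence, take a sequence $t\to\infty$ along which $t\phi'(t)\to0$. This forces the coefficients of $t$ and $\phi$ to vanish, and dividing by $\phi'$ removes the other two. Compactness in $s$ and $K_{\mu\mu}$ makes the bound uniform. For general $\Lambda$, the left side of (A1) is therefore at least
$$c|\Lambda_\mu|^2-C\sum_{\nu\ne\mu}|\Lambda_\nu|^2 .$$

Next write $\omega=\omega'+\omega''/2$, with $\omega''$ standard Gaussian and independent of $\omega'$. Given $\omega'$, the examples are independent, so the left side of (A1) is also at least
$$\sum_{\nu\ne\mu}\mathbb E\operatorname{tr}\Big(\mathbb E[J^\mu(J^\mu)^\top\mid\omega']\;\Lambda_\nu\operatorname{Cov}(x^\nu\mid\omega')\Lambda_\nu^\top\Big).$$
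Both conditional matrices are uniformly positive definite when $|\omega'^\mu|,|\omega'^\nu|\le C$. This sum is thus at least $c\sum_{\nu\ne\mu}|\Lambda_\nu|^2$. The two bounds imply (A1).

### 2. Lifting derivatives

Take a block of $n=\lfloor N/20\rfloor$ columns. In this subsection and the next, $X$ denotes this block. Define
$$\mathsf A_\mu v=\sum_iJ_i^\mu v_ix_i^\top,\qquad M_\mu=\mathsf A_\mu\mathsf A_\mu^* .$$
Moving the variables $\omega_i^\mu$ with velocities $v_i$ adds $\mathsf A_\mu v$ to block row $\mu$ of $G$, and its transpose to block column $\mu$.

By (A1), Bernstein's inequality and a net argument, if $\alpha\le\alpha_0$ then
$$\|X\|_{\rm op}^2\le Cn,\qquad M_\mu\succeq cn\quad\text{for all }\mu, \tag{A2}$$
with probability at least $1-Ce^{-cN}$. Relax the constants in (A2) by a factor of two. We can then choose a cutoff $\zeta\in[0,1]$ that is supported on (A2), equals $1$ outside an exponentially unlikely event, and has polynomially bounded gradient.

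For $w\in\mathbb R^{k\times d}$, set $\Lambda=M_\mu^{-1}w$ and $v=v_\mu[w]=\mathsf A_\mu^*\Lambda$, so that $\mathsf A_\mu v=w$. On (A2), for fixed $w$,
$$|v|^2+|\nabla_\omega v|^2\le C|w|^2/n. \tag{A3}$$
The bound on $|v|$ is immediate. Dropping the subscript $\mu$, each partial derivative is
$$\partial v=(I-\mathsf A^*M^{-1}\mathsf A)(\partial\mathsf A^*)\Lambda-\mathsf A^*M^{-1}(\partial\mathsf A)v .$$
The first prefactor is an orthogonal projection, and the second has norm at most $C/\sqrt n$. Summing over all partial derivatives,
$$\sum|(\partial\mathsf A^*)\Lambda|^2\le C\sum_i\big(|\Lambda x_i|^2+|\Lambda|^2\big)\le C|w|^2/n,$$
$$\sum|(\partial\mathsf A)v|^2\le C\sum_i|v_i|^2\big(|x_i|^2+P\big)\le C|w|^2 .$$
This proves (A3).

### 3. Two consequences

Functions in this subsection are evaluated at $XX^\top$ plus an arbitrary fixed matrix.

Let $B$ be symmetric, with block rows $B_\mu$. The field $\frac12\sum_\mu v_\mu[B_\mu]$ moves $G$ with velocity $B$, and its summands act on disjoint variables. Multiplying it by $\zeta$ and using (4) and (A3) gives
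$$|\mathbb E[\zeta\,Du]|\le CN^{-1/2}\|u\|. \tag{A4}$$
This proves Lemma 6(b).

For a tame $\mathbb R^d$-valued $u$, put $(\operatorname{Div}u)_a=\sum_bD_{ab}u_b$. We claim that
$$\|\operatorname{Div}u\|\le C\sqrt\alpha\,\|u\|+C\sqrt N\,\|D^2u\|. \tag{A5}$$
Set $w=\operatorname{Div}u$. For a coordinate $b$ of example $\mu$, let $v^b=\frac12\zeta\,v_\mu[e_bw^\top]$, regarding $e_b$ as a vector in $\mathbb R^k$. Then
$$\mathbb E\,\zeta|w|^2=\sum_b\mathbb E[u_b\,\delta(v^b)].$$
The field $v^b$ moves only the variables $\omega^\mu$, so the trace in (4) involves only derivatives in these variables. Hence
$$\sum_b\|\delta(v^b)\|^2\le\frac Cn\,\mathbb E\,\zeta^2\big(P|w|^2+|\nabla_\omega w|^2\big)\le C\alpha\|w\|^2+C\|Dw\|^2 .$$
Since $|Dw|\le\sqrt d\,|D^2u|$, we obtain $\|w\|^2\le C\sqrt\alpha\,\|u\|\,(\|w\|+\sqrt N\|D^2u\|)$, which implies (A5).

Both (A4) and (A5) extend to tensor-valued functions by summing squares.

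### 4. Closing the estimate

Average $g$ over sixteen disjoint blocks that avoid the columns $x,y$, and call the result $\bar g$. Applying (A4) once per block gives
$$\sup|D^r\bar g|\le CN^{-r/2},\qquad r\le16. \tag{A6}$$
Let $G_0$ be the Gram matrix of the remaining columns other than $x,y$. It contains at least one more block. Define
$$\Phi_u=u(G_0+xx^\top+yy^\top),\qquad b_k(u)=\|\nabla^k\Phi_u\|,$$
where $k$ now denotes the order of differentiation in $(x,y)$. The norm averages over $x,y,G_0$, and $b_{-1}=0$.

Let $k\ge1$. Since $\nabla_x\Phi_u=2\Phi_{Du}\,x$, Leibniz's rule gives
$$\nabla^{k-1}\nabla_x\Phi_u=2(\nabla^{k-1}\Phi_{Du})\,x+O\big(|\nabla^{k-2}\Phi_{Du}|\big).$$
Apply (5) to the contraction with $x$. Up to an error of norm $C(b_{k-1}(Du)+b_k(Du))$, that contraction equals $\operatorname{Div}U$, where $U=\tau\nabla_x\nabla^{k-1}\Phi_u$ and $\operatorname{Div}$ acts on $G_0$. The matrix $\tau$ does not depend on $G_0$, so (A5) gives
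$$\|\operatorname{Div}U\|\le C\sqrt\alpha\,b_k(u)+C\sqrt N\,b_k(D^2u).$$
The same argument applies to $y$. For small $\alpha_0$, the term containing $b_k(u)$ can be absorbed on the left. This leaves
$$b_k(u)\le C\big[b_{k-2}(Du)+b_{k-1}(Du)+b_k(Du)+\sqrt N\,b_k(D^2u)\big].$$

In terms of $\beta_{k,r}=N^{r/2}b_k(D^r\bar g)$, this reads
$$\beta_{k,r}\le CN^{-1/2}\big(\beta_{k-2,r+1}+\beta_{k-1,r+1}+\beta_{k,r+1}+\beta_{k,r+2}\big).$$
The chain rule and (A6) give $\beta_{k,r}\le C$ for $k+r\le16$, because each new $D$ comes with at most one factor $x$ or $y$, of size $\sqrt P$. Induction on $j$ now yields
$$\beta_{k,r}\le CN^{-\min(j,\lceil k/2\rceil)/2}\qquad\text{whenever }k+r+2j\le16 .$$
Take $r=0$ and $j=4$. Since $\Phi=\mathbb E_{G_0}\Phi_{\bar g}$, Jensen's inequality proves Lemma 6(a). ∎

## Appendix B: Proof of Lemma 5

Gaussian integration by parts gives
$$\operatorname{cum}(h^\nu,u_1,\dots,u_m)=\sum_\mu(I+\varepsilon)_{\nu\mu}\sum_i\operatorname{cum}(u_1,\dots,\partial_\mu u_i,\dots,u_m).$$
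Use this to remove every Gaussian argument from an entry of $\kappa$. If the entry has $j$ residual arguments, we obtain $4-j$ factors of $I+\varepsilon$ multiplying coefficients
$$\operatorname{cum}\big(r_{\mu_1}^{(m_1)},\dots,r_{\mu_j}^{(m_j)}\big),\qquad m_1+\dots+m_j=4-j. \tag{B1}$$
The terms with all $\mu_i$ equal form the sum in (9). Since $\|I+\varepsilon\|_{\rm op}\le3/2$, it remains to bound the sum of squares of the other coefficients.

Suppose (B1) involves $v\ge2$ distinct examples. Expand it in their mutual correlations. Differentiating a Gaussian expectation in $\varepsilon_{\mu\nu}$ applies $\partial_\mu\partial_\nu$ to its integrand, so all derivatives of fixed order are bounded. Each Taylor monomial is a multigraph on $v$ vertices, and its coefficient vanishes unless both conditions below hold.

- A vertex carrying a single factor $r^{(m)}$ has degree at least $3-m$. This follows from $\mathbb Er=\mathbb Er'=\mathbb Er''=0$.
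- A vertex carrying exactly two undifferentiated factors has degree at least $2$. This follows from parity and the vanishing of cumulants across independent groups.

For $v=2$, some vertex has degree at least $2$. For $v=3$, the degrees are at least $(2,3,3)$. For $v=4$, they are all at least $3$. The multigraph therefore has at least $2(v-1)$ edges, and (B1) is $O(\max|\varepsilon_{\mu\nu}|^{2(v-1)})$, with the maximum over the examples involved. The sum of squares is at most
$$C\Big(\sum\varepsilon_{\mu\nu}^4+P\sum\varepsilon_{\mu\nu}^8+P^2\sum\varepsilon_{\mu\nu}^{12}\Big)\le C(\eta^2+\Gamma_2^2+\Gamma_2^4).$$
This proves (9).

The plain column is the image of the doubled one under a linear map of norm one. Applying this map to (9) gives (10) with $(c_\mu c_\nu\varepsilon_{\mu\nu})_\nu$ in place of $F_\mu$. Every nonzero term contains a factor $e_\mu$, so by (1) the replacement costs at most $C|F'|\le C\eta$. ∎

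## Appendix C: The sign of $A$ for Erf

Let $\varrho=2q/(1+2q)$ and $\sigma=\operatorname{erf}(\sqrt q\,t)$. The arcsine formula and Gaussian integration by parts give
$$\mathbb E\sigma^2=\tfrac2\pi\arcsin\varrho,\qquad \mathbb E\,t\sigma=\sqrt{2\varrho/\pi},\qquad \mathbb E\,t^3\sigma=(3-\varrho)\,\mathbb E\,t\sigma,$$
$$\mathbb E(t^2-1)\sigma^2=2q\,\partial_q\mathbb E\sigma^2,\qquad \mathbb E\,t\sigma^3=\tfrac6\pi\arcsin\!\big(\tfrac\varrho{1+\varrho}\big)\,\mathbb E\,t\sigma .$$
Define
$$\theta=\frac{\arcsin\varrho}\varrho-1>0,\qquad m=2\sqrt{\frac{1-\varrho}{1+\varrho}},\qquad k=\frac{3\arcsin\frac\varrho{1+\varrho}}{\arcsin\varrho}.$$
Then $\mathbb E\phi^2=\mathbb Ep\phi=1$, and
$$\mathbb Ep^2=1+\theta,\quad \mathbb Ep^3\phi=(3-\varrho)(1+\theta),\quad \mathbb Ep^2\phi^2=1+\theta+m,\quad \mathbb Ep\phi^3=k .$$
Substituting into the definition of $A$,
$$A=\tfrac14+m-k+\tfrac14\mathbb E\phi^4. \tag{C1}$$
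The ratio $\phi/p$ is positive and decreases in $|t|$. Its maximum is $[(1+\theta)\sqrt{1-\varrho}\,]^{-1}$.

**Case $\varrho\le3/4$.** Here $\phi/p\le2$, so $(p-\phi)^4\le p^2(p-\phi)^2$. Equivalently, $\phi^4\le2p^3\phi-5p^2\phi^2+4p\phi^3$. By (C1),
$$4A\le2(1-\varrho)-m+(1-2\varrho)\theta .$$
Since $1+\theta\le(1-\varrho^2)^{-1/2}$, we have $m\ge2(1-\varrho)(1+\theta)$. Hence $4A\le-\theta<0$.

**Case $\varrho\ge3/4$.** The function $\phi(p-\phi)$ has mean zero and changes sign once in $|t|$, from negative to positive. As $\phi^2$ increases in $|t|$, it follows that $\mathbb E\phi^4\le\mathbb Ep\phi^3=k$. On an interval $[\varrho_0,\varrho_1]$, monotonicity and (C1) then give
$$A\le\frac14+2\sqrt{\frac{1-\varrho_0}{1+\varrho_0}}-\frac{9\arcsin\frac{\varrho_0}{1+\varrho_0}}{4\arcsin\varrho_1}.$$
On $[0.75,0.8]$, $[0.8,0.88]$, $[0.88,0.96]$ and $[0.96,1]$, the right side is below $-0.06$, $-0.04$, $-0.09$ and $-0.19$, respectively. This proves Theorem 1(c). ∎
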